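# Selecting Multiple Bandit Arms with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Explore-$m$ problem, a learner must return $m$ of $n$ bandit arms so that, with probability at least $1-\delta$, no returned mean is more than $\epsilon$ below the $m$-th highest. The Halving algorithm of Kalyanakrishnan & Stone (2010) uses $O(\frac{n}{\epsilon^2}\log\frac m\delta)$ pulls, and this order is known to be optimal for $m\le n/2$. We determine the leading constant for every $m$. Let $k=n-m$ and $s=\min(m,k)$. As $n$, $s/\delta$ and $1/\epsilon$ grow at arbitrary relative rates, the optimal worst case number of pulls is

$$\frac{1+o(1)}{2\epsilon^2}\max\Big\{m\ln\frac s\delta+k\ln s,\ \ k\ln\frac s\delta+m\ln s,\ \ \Big(k+\frac{2m}{7}\Big)\ln\frac s\delta\Big\}.$$

Our algorithms respect this budget on every run, and our lower bound applies to all algorithms. Counting pulls in expectation saves exactly a factor $1-\delta$ to first order.

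## 1. Introduction

We study how many samples are needed to choose, from $n$ unknown distributions, $m$ whose means are nearly the highest. Kalyanakrishnan & Stone (2010) formulated this task as the PAC bandit problem Explore-$m$. By extending median elimination (Even-Dar et al., 2006), they solved it with $O(\frac n{\epsilon^2}\log\frac m\delta)$ pulls.

Kalyanakrishnan et al. (2012) proved a lower bound of the same order for $n\ge 2m$. For larger $m$, the $m$ inside the logarithm can be replaced by $n-m$ (Chen et al., 2017, Lemma 4.1). These results leave the constant factor open. To our knowledge, a sharp constant has been published only for $m=1$. Hassidim et al. (2020) approach $\frac n{2\epsilon^2}\ln\frac1\delta$ pulls when $\delta\ge 1/n$, and they prove a matching bound for the class of elimination algorithms.

In this paper we find the constant for all $m$, among all algorithms. The natural guess is $\frac n{2\epsilon^2}\ln\frac{\min(m,n-m)}\delta$. It is correct when $m/n$ tends to $0$ or $1$, and also when $\ln(1/\delta)=o(\ln n)$. In the remaining cases it is too large, by a factor of up to $12/7$. An algorithm can decide from the data whether to verify the arms it accepts or the arms it rejects, and it need not verify both in full. The best trade-off between the two produces the coefficient $2/7$ in our formula.

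Section 2 defines the problem and states the main theorem. Section 3 presents two algorithms that together attain the bound, and Section 4 proves the matching lower bound. Section 5 compares the result with earlier guarantees. Section 6 covers related work and the limits of our analysis.

## 2. Problem Statement

There are $n$ independent Bernoulli arms. For the analysis we number them so that their means satisfy $p_1\ge\dots\ge p_n$. Ties are allowed, and the order is hidden from the algorithm. Let $1\le m<n$, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Arms $1,\dots,m$ are *top* arms, and arm $a$ is *bad* if $p_a<p_m-\epsilon$.

A possibly randomized algorithm is *$(\epsilon,m,\delta)$-optimal* if, on every instance, it stops almost surely and returns $m$ arms that with probability at least $1-\delta$ include no bad arm. Let $N^{\max}$ be the smallest number of pulls that some such algorithm never exceeds. Let $N^{\rm avg}$ be the infimum, over such algorithms, of the expected number of pulls on the worst instance. Put

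$$k=n-m,\qquad s=\min(m,k),\qquad \ell=\ln s,\qquad L=\ln(s/\delta),$$

$$\Psi=\max\{mL+k\ell,\ \ kL+m\ell,\ \ (k+\tfrac27m)L\}.\tag{1}$$

We will often use $\delta=e^{\ell-L}$ and $nL/2\le\max(m,k)L\le\Psi\le nL$.

**Theorem 1.** *As $\min(n,L,1/\epsilon)\to\infty$, uniformly in all the parameters,*

$$N^{\max}=(1+o(1))\frac{\Psi}{2\epsilon^2},\qquad N^{\rm avg}=(1-\delta+o(1))\frac{\Psi}{2\epsilon^2}.$$

*The upper bounds require only $\min(n,L)\to\infty$. They hold for every $\epsilon\in(0,1]$ and for arbitrary reward distributions on $[0,1]$.*

The *cost* of a collection of pulls is their number multiplied by $2\epsilon^2$. Our target is therefore cost $\Psi$.

## 3. Algorithms and PAC Analysis

Fix $\eta\in(0,\frac1{100}]$. Our first algorithm, Screen, handles $s<\eta^3n$. The second, Audit, handles $s\ge\eta^3n$. In this section $n$ and $L$ are sufficiently large in terms of $\eta$ alone. The notation $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $\min(n,L)\to\infty$ with $\eta$ fixed.

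We divide all rewards by $\epsilon$ and write $\mu_a=p_a/\epsilon$ and $\mu=\mu_m$. An arm is then bad when $\mu_a<\mu-1$. Set

$$\theta=1-10\eta,\qquad \kappa=\eta L.$$

A *block* consists of $\lceil\kappa/(2\theta^2\epsilon^2)\rceil$ pulls of one arm, and costs $(1+O(\eta))\kappa$. By Hoeffding's inequality, the average $Y$ of a block of arm $a$ satisfies

$$P(Y\ge\mu_a+\theta x)\le e^{-\kappa x^2},\qquad P(Y\le\mu_a-\theta x)\le e^{-\kappa x^2}\qquad(x\ge0).\tag{2}$$

Both algorithms begin with one block of each arm, whose average is the arm's *pilot*. We rank the arms by their pilots, $q_{(1)}\ge\dots\ge q_{(n)}$, and use the pilots to set thresholds $u$ and $v$. Each later block is a test:

- An arm passes a *high test* if a fresh block has average at least $u-2\eta$.
- An arm passes a *low test* if a fresh block has average at most $v+2\eta$.

No arm will receive more than $B=\lceil2\eta^{-4}\rceil$ blocks, and we regard $B$ blocks per arm as drawn in advance. An arm is *steady* if all $B$ averages are within $\eta$ of its mean, and *erratic* otherwise. A steady arm with pilot at least $u$ passes every high test. A steady arm with pilot at most $v$ passes every low test.

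By (2), arms are erratic independently, each with probability at most $2Be^{-\eta^3L}\le e^{-\eta^3L/2}$. Hence

$$P(\text{at least }\eta^7n\text{ arms are erratic})\le2^ne^{-\eta^{10}nL/2}\le e^{-2L}=o(\delta).\tag{3}$$

To *abort* means to stop and return any $m$ arms.

**SCREEN:** When $s$ is a small fraction of $n$, we reduce the problem to a small set $K$, on which constant factors no longer matter. If $m\le k$, we finish with Halving. Given $n'>m$ arms with rewards in $[0,1]$ and $\delta'\le\frac12$, Halving is $(\epsilon',m,\delta')$-optimal and always makes $O(n'\epsilon'^{-2}\ln(m/\delta'))$ pulls (Kalyanakrishnan & Stone, 2010, Theorem 3 and footnote 1). If $k<m$, we finish with the following variant. A guarantee of this kind appears in Chen et al. (2017); we include a proof to make the deterministic budget explicit.

**Lemma 2.** *There is a procedure Discard that, given a set $K$ of at least $k$ arms, always makes $O(|K|\epsilon^{-2}\ln(k/\delta))$ pulls and outputs $k$ arms of $K$. With probability at least $1-\delta/2$, these include every bad arm of $K$.*

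*Proof.* In round $r=1,2,\dots$, put $\pi_r=\delta2^{-r-1}/(5k)$ and pull each of the $c$ remaining arms $\lceil2\epsilon^{-2}\ln(1/\pi_r)\rceil$ times. If $c>4k$, keep the $\lceil c/2\rceil$ arms with the lowest averages. Otherwise output the lowest $k$. The sizes decrease geometrically, which gives the bound on pulls.

Call a top arm *misread* if its average is at most $\mu-\frac12$, and a bad arm misread if its average is at least $\mu-\frac12$. Each such event has probability at most $\pi_r$, so some bad arm is misread with probability at most $k\pi_r$.

If a bad arm is dropped without being misread, all kept arms have averages below $\mu-\frac12$. Only $k$ arms are not top. So for $c>4k$ at least $c/4$ top arms are misread, which has probability at most $4\pi_r$ by Markov's inequality. For $c\le4k$ at least one top arm is misread, which has probability at most $4k\pi_r$. The total failure probability is at most $\sum_r5k\pi_r=\delta/2$. □

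**Algorithm 1** Screen$(n,m,\epsilon,\delta)$

```
1: Take the pilots. w ← ⌈2η³n⌉; t ← ⌈1/η⌉ + 1.
2: if m ≤ k then
3:    K ← the w highest ranked arms; v ← q_(w+1).
4:    Give every other arm t low tests.
5: else
6:    K ← the w lowest ranked arms; u ← q_(n−w).
7:    Give every other arm t high tests.
8: Add to K every arm that failed a test. Abort if |K| > 2w.
9: Using fresh pulls: if m ≤ k, return Halving(K, m, ηε, δ/2);
   otherwise return all arms except those output by Discard(K).
```

**Theorem 3.** *If $s<\eta^3n$, then Screen is $(\epsilon,m,\delta)$-optimal, and its cost never exceeds $(1+O(\eta))\Psi$.*

*Proof.* The at most $n(t+1)$ blocks cost $(1+O(\eta))nL$. Line 9 costs $O(wL/\eta^2)=O(\eta nL)$. Since $\Psi\ge(1-\eta^3)nL$, the cost bound follows.

Outside the event in (3), the algorithm does not abort, and the initial set $K$ contains more than $s$ steady arms.

Let $m\le k$. If $\mu\ge v+2\eta+\theta$, then by (2), conditionally on the pilots, some top arm stays outside $K$ with probability at most $me^{-\kappa t}\le\delta e^{-\kappa}$. If instead $\mu<v+2\eta+\theta$, the steady arms of the initial set $K$ have means at least $v-\eta>\mu-1+7\eta$. Thus, except with probability $o(\delta)$, the $m$-th highest mean in $K$ is at least $\mu-1+7\eta$. A successful run of Halving then returns no bad arm.

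Let $k<m$. One of the steady arms of the initial set $K$ is a top arm, so $\mu\le u+\eta$. Every bad arm therefore has mean below $u-2\eta-\theta$. Conditionally on any pilots with $\mu\le u+\eta$, some bad arm stays outside $K$ with probability at most $ke^{-\kappa t}\le\delta e^{-\kappa}$. If none does, a successful run of Discard removes them all.

In both cases the error probability is at most $\delta/2+o(\delta)\le\delta$. □

**AUDIT:** Our second algorithm maintains a set *High* of provisionally accepted arms, a set *Low* of provisionally rejected arms, and a small set $K$ of accurately measured arms. An arm entering $K$ is pulled $\lceil L/(\eta\epsilon)^2\rceil$ fresh times, and $W_a$ denotes the resulting average. We regard every $W_a$ as drawn in advance as well.

At each moment, $W_{(1)}\ge W_{(2)}\ge\cdots$ are the measurements of the arms in $K$, and $d=m-|High|$ is the number of places to be filled from $K$. To *test High* is to give each of its arms one high test and move those that fail into $K$. To *test Low* is to do the same with low tests. If $|K|$ would exceed $3w$, the algorithm aborts without taking further measurements.

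The choice of which side to test depends on the spread of the measurements just above position $d$. If the spread is less than one, the arms taken from $K$ appear good enough, and the main danger is a bad arm in *High*. If the spread is larger, a few overlooked arms in *Low* could make the arms taken from $K$ bad.

**Algorithm 2** Audit$(n,m,\epsilon,\delta)$

```
1: Take the pilots. w ← ⌈η⁴n⌉; j ← ⌈4/η³⌉; ℓ* ← max(ℓ, 2L/7).
2: High ← ranks 1, …, m−w;  Low ← ranks m+w+1, …, n;
   K ← the other 2w arms;  u ← q_(m−w);  v ← q_(m+w+1).
3: Test High ⌈ℓ*/κ⌉ + 2 times and test Low ⌈ℓ/κ⌉ + 2 times.
4: α ← ℓ*; β ← ℓ.
5: while mα + kβ < Ψ do
6:    if W_(d−j) − W_(d) ≤ 1 − 3η then test High; α ← α + κ
7:    else test Low; β ← β + κ.
8: Return High and the d arms of K with the largest measurements.
```

For large $n$ we have $2j\le w<s$. Also $w\le d\le|K|$ throughout, so every step is well defined.

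**Theorem 4.** *If $s\ge\eta^3n$, then Audit is $(\epsilon,m,\delta)$-optimal, and its cost never exceeds $(1+O(\eta))\Psi$.*

*Proof.* We first bound the cost and record what the stopping rule guarantees. We then list five unlikely events and show that any mistake implies one of them.

*Cost.* The loop runs at most $\Psi/(s\kappa)+1\le\eta^{-4}+1$ times, so $B$ blocks per arm suffice. Since $m\alpha+k\beta$ never exceeds $\Psi+n\kappa$, at most $\Psi/\kappa+5n$ blocks are used. The measurements cost $O(wL/\eta^2)=O(\eta^2nL)$. The total is at most $(1+O(\eta))\Psi$.

*The stopping rule.* From now on, $\alpha$ and $\beta$ denote their values when the loop ends. We have $\alpha\ge\ell^*$, $\beta\ge\ell$, and

$$m\alpha+k\beta\ge\Psi=\max\{mL+k\ell,\ m\ell^*+kL\}.$$

Thus $\beta\ge L$ if the loop never tests *High*, and $\alpha\ge L$ if it never tests *Low*.

More generally, $(\alpha,\beta)$ is coordinatewise at least some point of the segment joining $(L,\ell)$ to $(\ell^*,L)$. If $\alpha\ge L$, take $(L,\ell)$. Otherwise take the point $(\alpha,\beta')$ of the segment; it satisfies $m\alpha+k\beta'\le\Psi$, so $\beta'\le\beta$. It follows that

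$$\alpha+\beta\ge L+\ell,\tag{4}$$

$$\alpha y^2+2\beta x^2\ge L\qquad\text{whenever }y\ge1\text{ and }x+y\ge2.\tag{5}$$

Indeed, both inequalities are linear in $(\alpha,\beta)$ and hold at the two endpoints. For (5) at $(\ell^*,L)$, Cauchy–Schwarz gives $\frac27y^2+2x^2\ge(x+y)^2/(\frac72+\frac12)\ge1$.

*Unlikely events.* Let $U_a$ be $\kappa$ times the number of consecutive high tests that arm $a$ would pass, starting with its first block after the pilot. Define $V_a$ in the same way for low tests. Each takes at most $B$ values. By lines 3–7:

- An arm that is in *High* when the last test of *High* begins has $U_a\ge\alpha+\kappa$.
- An arm that is in *Low* when the last test of *Low* begins has $V_a\ge\beta+\kappa$.
- An arm that is in *Low* after line 3 has $V_a\ge\ell+\kappa$.

Call a top arm *far* if $\mu_a\ge v+2\eta+\theta$. Call a non-top arm far if $\mu_a\le u-2\eta-\theta$. Put

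$$x=\frac{\max(0,\mu-v-2\eta)}\theta,\qquad y=\frac{\max(0,u-2\eta-\mu+1)}\theta,\qquad J=\{m-2j+1,\dots,m\}.$$

Condition on the pilots. Then $x$, $y$ and the set of far arms are fixed, and different arms are independent. For $t\ge0$, (2) bounds $P(V_a\ge t)$ by $e^{-t}$ for a far top arm and by $e^{-tx^2}$ for any top arm. It bounds $P(U_a\ge t)$ by $e^{-t}$ for a far non-top arm and by $e^{-ty^2}$ for any bad arm. Together with (3) and Hoeffding's inequality, union bounds over the arms and over the values of $U$ and $V$ give the following estimates.

- $E_1$: At least $\eta^7n$ arms are erratic, or at least $j$ arms of $J$ are erratic, or $|W_a-\mu_a|>\eta$ for some $a$. The probability is at most $(1+4^j+2n)e^{-2L}$.
- $E_2$: At least $j$ far top arms have $V_a\ge\ell+\kappa$. The probability is at most $(ne^{-\ell-\kappa})^j\le\eta^{-3j}e^{-2L}$.
- $E_3$: A far top arm has $V_a\ge L+\kappa$, or a far non-top arm has $U_a\ge L+\kappa$. The probability is at most $ne^{-L-\kappa}$.
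- $E_4$: A far non-top arm $a$ and a far top arm $b$ have $U_a+V_b\ge L+\ell+\kappa$. The probability is at most $B^2n^2e^{-L-\ell-\kappa}$.
- $E_5$: A bad arm $a$ and distinct $b,b'\in J$ have $y^2U_a+x^2(V_b+V_{b'})\ge L+\kappa$. The probability is at most $4j^2B^3ne^{-L-\kappa}$.

Since $n\le\eta^{-3}e^\ell$ and $\delta=e^{\ell-L}$, each probability is $o(\delta)$. Assume that none of the five events occurs. It remains to show that no bad arm is returned.

Only erratic arms fail tests, and there are fewer than $w/2$ of them. So the algorithm does not abort. Moreover, at all times after line 2,

$$\mu\le u+\eta,\qquad W_{(d)}\ge v-2\eta,\qquad W_{(d-j)}\le u+2\eta.\tag{6}$$

For the first inequality, the $k+w$ lowest ranked arms have pilots at most $u$. More than $k$ of them are steady, so one of them is a steady top arm. For the second, at least $m$ of the $m+w$ highest ranked arms are steady. These have pilots at least $v$ and never belong to *Low*, so at least $d$ of them are in $K$. For the third, every steady arm in $K$ entered at line 2 and so has $W_a\le u+2\eta$, while fewer than $w/2\le d-j$ arms are erratic.

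*Case 1: a bad arm is returned from $K$.* Then, at the end,

$$W_{(d)}<\mu-1+\eta.\tag{7}$$

By (6), $\mu>v+1-3\eta$, so every top arm is far. Some top arm $b$ remains in *Low* at the end, since otherwise $K$ would contain $d$ top arms, contrary to (7). Hence $V_b\ge\beta+\kappa$. If the loop never tests *High*, then $\beta\ge L$ and $E_3$ occurs.

Otherwise, consider the start of the last iteration that tests *High*. Since $E_2$ does not occur, *Low* contains fewer than $j$ top arms, and so $K$ contains at least $d-j$. Thus $W_{(d-j)}\ge\mu-\eta$, and line 6 gives $W_{(d)}\ge\mu-1+2\eta$.

Afterwards no arm leaves $K$, and $d$ increases only when an arm moves from *High* to $K$, by one for each such arm. For (7) to hold at the end, one of these arms, say $a$, must have $W_a<\mu-1+\eta$. Then $\mu_a<\mu-1+2\eta\le u-1+3\eta$, so $a$ is a far non-top arm. It has $U_a\ge\alpha+\kappa$. By (4), $E_4$ occurs, a contradiction.

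*Case 2: a bad arm $a$ remains in High.* Then $U_a\ge\alpha+\kappa$. By (6), $y\ge1$ and $a$ is far. If the loop never tests *Low*, then $\alpha\ge L$ and $E_3$ occurs.

Otherwise, consider the start of the last iteration that tests *Low*, and let $z=W_{(d)}$ at that moment. The condition in line 6 is false, so with (6) we get

$$W_{(d-j)}>z+1-3\eta,\qquad u>z+1-5\eta,\qquad v\le z+2\eta.\tag{8}$$

If $\mu\le z+3\eta$, then $\theta y>2-10\eta$, so $y\ge2$. This gives $y^2U_a\ge4(\ell^*+\kappa)\ge L+\kappa$, which implies $E_5$. Hence $\mu>z+3\eta\ge v+\eta$.

Every top arm in $K$ now has a measurement above $z$, so $K$ contains at most $d-1$ top arms. *High* contains the bad arm $a$, so it contains at most $m-d-1$ top arms. Therefore *Low* contains **two** top arms $b,b'$, and $V_b,V_{b'}\ge\beta+\kappa$. Neither is far, since otherwise (4) would give $E_4$.

We claim that $b,b'\in J$. A steady top arm that is not far has its mean in $[\mu,\,v+1-8\eta)$. By (8), its pilot lies strictly between $v$ and $u$, so it entered $K$ at line 2. Again by (8), its measurement lies strictly between $W_{(d)}$ and $W_{(d-j)}$. So there are fewer than $j$ such arms. But $J$ contains more than $j$ steady arms, and hence contains a far arm. Top arms outside $J$ have means at least as high, so all of them are far. This proves the claim.

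Finally, (8) gives $\theta(x+y)\ge u-v+1-4\eta>2-11\eta\ge2\theta$. By (5),

$$y^2U_a+x^2(V_b+V_{b'})\ge\alpha y^2+2\beta x^2+\kappa\ge L+\kappa.$$

So $E_5$ occurs, a contradiction. □

## 4. A Matching Lower Bound

Which instances force the three terms of (1)? We use instances in which the number of arms with high mean differs from $m$ by at most one. The third term also needs a small group of very poor arms, among which an accepted arm might turn out to belong.

In this section arms are not numbered by their means. An arm has *level* $x$ if its mean is $\frac12+x\epsilon(1+\epsilon)$. We use only the levels $-\frac34,0,\frac14,1$, and take $\epsilon$ small. An arm that is one unit of level below the $m$-th highest arm is bad.

We identify an instance with the law of the run on it. Let $S$ be the returned set and $t_a$ the cost of the pulls of arm $a$. Let $R_a^{x,y}$ be the likelihood of the rewards observed from $a$ at level $x$, divided by their likelihood at level $y$.

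We assume that the algorithm first relabels the arms uniformly at random, so that arms of equal level are exchangeable. This preserves $(\epsilon,m,\delta)$-optimality. If the relabeled algorithm exceeds a given cost with some probability, the original does so with at least that probability on some permutation of the instance.

The next lemma is a change of measure that gains a factor equal to the size of the group an arm is moved into.

**Lemma 5.** *Let $Q$ arise from $P$ by moving arm $a$ from level $x$ to level $y$ and changing the levels of a set $D$ of other arms. Let $Z$ be the product over $D$ of the likelihood ratios of $P$ to $Q$. Let $C$ be a set of level-$y$ arms outside $D\cup\{a\}$. Let $F$ be an event determined by $S$ and invariant under permutations of $C\cup\{a\}$. Given $z,z'>0$, put $\phi_b=R_b^{x,y}\mathbf 1\{R_b^{x,y}\le z\}$, and suppose $E_P\phi_b\le\sigma$ for all $b\in C$. Then*

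$$P(F,\ R_a^{x,y}\le z,\ Z\le z')\le2\sqrt{\sigma z'Q(F)}+\frac{zz'Q(F)}{|C|+1}.$$

*Proof.* Put $X=\sum_{b\in C}\phi_b$ and $c=|C|+1$, and let $\lambda>0$. Markov's inequality gives $P(X>c\lambda)\le\sigma/\lambda$. Since $dP/dQ=R_a^{x,y}Z$,

$$P(F,\ R_a^{x,y}\le z,\ Z\le z',\ X\le c\lambda)\le z'E_Q\big[\phi_a\mathbf 1_F\mathbf 1\{X+\phi_a\le c\lambda+z\}\big].$$

Under $Q$ the arms of $C\cup\{a\}$ are exchangeable, and both indicators are symmetric in them. We may therefore replace the factor $\phi_a$ by $(X+\phi_a)/c$. The right side is then at most $z'Q(F)(\lambda+z/c)$. Add $\sigma/\lambda$ and optimize over $\lambda$. □

Note that $E_P\phi_b$ is the probability of $\{R_b^{x,y}\le z\}$ in the instance obtained from $P$ by moving $b$ to level $x$. In particular, $\sigma=1$ is always allowed. When $D$ is empty we take $Z=z'=1$.

**Theorem 6.** *For every $\gamma>0$, the following holds once $\min(n,L,1/\epsilon)$ is large enough. Every $(\epsilon,m,\delta)$-optimal algorithm has a Bernoulli instance on which its cost is at least $(1-\gamma)\Psi$ with probability at least $1-\delta-\gamma$.*

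*Proof.* Take any sequence of parameters and algorithms with $\min(n,L,1/\epsilon)\to\infty$. Fix $\eta\le\frac1{100}$ with $1/\eta$ an integer. It suffices to find, along a subsequence, instances on which

$$\sum_at_a\ge\Psi-O(\eta nL)\quad\text{with probability at least }1-\delta-o(1).\tag{9}$$

We may assume that the same term attains the maximum in (1) throughout, and that $\delta$ either tends to zero or is bounded away from zero.

If arm $a$ has level $x$ under $P$ and $t\le2L$ is deterministic, then

$$P\big(t_a\le t,\ R_a^{x,y}>e^{(x-y)^2t+\eta L}\big)=o(1).\tag{10}$$

To see this, note that the increments of the log-likelihood ratio have mean $2\epsilon^2(x-y)^2(1+o(1))$ and variance $O(\epsilon^2)$. By Kolmogorov's maximal inequality, the first $\lfloor L/\epsilon^2\rfloor$ partial sums are all within $\eta L/2$ of their means, except with probability $O(1/(\eta^2L))$.

All $o(1)$ bounds below are uniform over arms. By Markov's inequality, if each arm has some property with probability $o(1)$, then with probability $1-o(1)$ only $o(n)$ arms have it. The same holds for pairs and triples, with $o(n^2)$ and $o(n^3)$.

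*Step 1: exactly $m$ high arms.* Let $P_0$ place a set $A_0$ of $m$ arms at level 1 and the rest at level 0. Then $P_0(S=A_0)\ge1-\delta$.

Let $Q$ switch one arm $a$ to the other of these two levels, and let $R_a=dP_0/dQ$. By exchangeability, $Q(S=A_0)$ is at most $1/(k+1)$ if $a\in A_0$, and at most $1/(m+1)$ otherwise. Both bounds are below $e^{-\ell}$, so

$$P_0(S=A_0,\ R_a\le e^{\ell-\eta L})\le e^{-\eta L}.\tag{11}$$

With (10), this gives $P_0(S=A_0,\ t_a\le\ell-2\eta L)=o(1)$. The cost is therefore at least $n\ell-3\eta nL$ with probability at least $1-\delta-o(1)$. If $\delta$ is bounded away from zero, then $\Psi\le nL=n\ell+o(nL)$, and (9) follows. From now on, assume $\delta\to0$.

*Step 2: the first two terms.* Let $P$ place a set $A$ of $m-1$ arms at level 1, $r$ arms at level $-\frac34$, and the remaining $k+1-r$ arms at level 0. We will choose $r=0$ here and $r=\lceil\eta n\rceil$ in Step 3.

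For a level-0 arm $a$, let $Q$ raise $a$ to level 1. The event $F=\{S\ne A\cup\{a\}\}$ has $Q(F)\le\delta$. Lemma 5, with $C=A$, $\sigma=1$ and $z=e^{(1-\eta)L}$, gives

$$P(F,\ R_a^{0,1}\le z)\le2\sqrt\delta+z\delta/m\le2\sqrt\delta+e^{-\eta L}=o(1).$$

In any run, at most one arm $a$ satisfies $S=A\cup\{a\}$. By (10), with probability $1-o(1)$,

$$\text{at most }\eta n\text{ level-0 arms have }t_a\le(1-2\eta)L.\tag{12}$$

Now set $r=0$. For $a\in A$, let $Q$ lower $a$ to level 0. Let $F$ be the sure event, let $C$ consist of the $k+1$ level-0 arms, and let $z=e^{\ell-\eta L}$. Raising an arm of $C$ to level 1 turns $P$ into an instance from Step 1. So (11) allows $\sigma=\delta+e^{-\eta L}$, and Lemma 5 gives

$$P(R_a^{1,0}\le z)\le2\sqrt\sigma+e^{-\eta L}=o(1).$$

By (10), with probability $1-o(1)$, at most $\eta n$ arms of $A$ have $t_a\le\ell-2\eta L$. Together with (12), this gives cost at least $kL+m\ell-O(\eta nL)$.

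For $r=0$, we used correctness only on instances with $m$ arms at level 1 and $k$ at level 0. There it means identifying the partition into the two levels. That requirement is unchanged if we exchange the two levels, $m$ with $k$, and $S$ with its complement. The same argument, applied to an instance with $m+1$ arms at level 1, therefore gives cost at least $mL+k\ell-O(\eta nL)$.

*Step 3: the third term.* Suppose $\Psi=(k+\frac27m)L$. Comparison with the other two terms gives $k\ge\frac57m$ and $\ell\le\frac27L$. In particular, $\delta\le e^{-5L/7}$.

Use the instance $P$ of Step 2 with $r=\lceil\eta n\rceil$, and let $C$ be its set of arms at level $-\frac34$. For $c$ in the finite grid $\{1-2\eta,1-\eta,\dots,2\}$, put

$$f_1(c)=\tfrac{16}{49}\big(1-\tfrac c8-4\eta\big),\qquad f_0(c)=\tfrac{16}9\big(1-\tfrac c{16}-4\eta\big).$$

We claim that, for distinct level-0 arms $b,b'$ different from $a$,

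$$P(a\in S,\ t_a\le f_1(c)L,\ t_b\le cL,\ t_{b'}\le cL)=o(1)\quad\text{if }a\text{ has level 1},\tag{13}$$

$$P(a\in S,\ t_a\le f_0(c)L,\ t_b\le cL)=o(1)\quad\text{if }a\text{ has level 0}.\tag{14}$$

In both cases, let $Q$ move $a$ to level $-\frac34$ and raise the arms of $D$ to level $\frac14$, as specified below.

| | $D$ | $\ln z$ | $\ln z'$ |
|---|---|---|---|
| (13) | $\{b,b'\}$ | $(1-c/8-3\eta)L$ | $(c/8+2\eta)L$ |
| (14) | $\{b\}$ | $(1-c/16-3\eta)L$ | $(c/16+\eta)L$ |

The $m$-th highest level under $Q$ is $\frac14$, so all arms of $C\cup\{a\}$ are bad. Hence the event $F$ that $S$ meets $C\cup\{a\}$ has $Q(F)\le\delta$. By (10), outside an event of probability $o(1)$, the event in (13) or (14) implies the event bounded in Lemma 5. With $\sigma=1$ that bound is $o(1)$, because

$$z'\delta\le e^{(1/4+2\eta-5/7)L},\qquad \frac{zz'\delta}{r+1}\le\frac{se^{-\eta L}}{\eta n}.$$

This proves the claim.

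With probability $1-o(1)$, statement (12) holds and, for every grid point, only $o(n^3)$ triples satisfy the event in (13) and only $o(n^2)$ pairs satisfy the event in (14). Fix such an outcome. Let $M(c)$ be the number of level-0 arms with $t_b\le cL$.

If $M(2)\le\eta n$, the cost is at least $2kL-O(\eta nL)$. This suffices, since $k\ge\frac27m$.

Otherwise let $c=1+\xi$ be the first grid point with $M(c)>\eta n$. By (12), $\xi\ge-\eta$. By minimality, all but $\eta n$ level-0 arms have $t_b>(c-\eta)L$. There are also more than $\eta n$ choices for $b$ and $b'$ in (13) and (14). Consequently, all but $o(n)$ selected arms of level $i\in\{0,1\}$ have $t_a>f_i(c)L$.

Apart from $O(\eta n)$ arms, and up to an additive $O(\eta)$, we thus have these lower bounds on $t_a/L$:

- For an unselected level-0 arm, $c$.
- For a selected level-1 arm, $\frac{16}{49}(1-\frac c8)=\frac27-\frac2{49}\xi$. This is at least $\frac27-\frac{10}{21}\xi-O(\eta)$.
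- For a selected level-0 arm, $\max(c,\frac{16-c}9)\ge\frac47c+\frac37\cdot\frac{16-c}9=c+\frac27-\frac{10}{21}\xi$.

So each of these level-0 arms contributes $c$, and each of these selected arms contributes a further $\frac27-\frac{10}{21}\xi$. Only $O(\eta n)$ arms belong to $C$. Summing,

$$\frac1L\sum_at_a\ge k(1+\xi)+m\Big(\frac27-\frac{10}{21}\xi\Big)-O(\eta n)\ge k+\frac27m-O(\eta n).$$

The last step uses $k\ge\frac57m>\frac{10}{21}m$ and $\xi\ge-\eta$. This establishes (9). □

*Proof of Theorem 1.* Theorems 3 and 4 give the upper bound on $N^{\max}$, since $\eta$ is arbitrary. Their proofs use only that rewards lie in $[0,1]$ and that $\min(n,L)$ is large. Theorem 6 gives both lower bounds.

For the upper bound on $N^{\rm avg}$, fix $\gamma\in(0,1)$. Abort immediately with probability $(1-\gamma)\delta$, and otherwise run Screen or Audit with error parameter $\gamma\delta$. The total error probability is at most $\delta$. The change of parameter increases $\Psi$ by at most $n\ln(1/\gamma)=o(\Psi)$. The expected cost is therefore at most $(1-\delta+\gamma\delta+o(1))\Psi$, and $\gamma$ is arbitrary. □

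## 5. Comparison of Sample Complexities

The table lists special cases of Theorem 1, all under its assumption that $\min(n,L,1/\epsilon)\to\infty$.

| Regime | Leading term of $N^{\max}$ |
|---|---|
| $m=o(n)$ | $\frac n{2\epsilon^2}\ln\frac m\delta$ |
| $n-m=o(n)$ | $\frac n{2\epsilon^2}\ln\frac{n-m}\delta$ |
| $m/n\to\rho\in(0,1)$ and $\ln\frac1\delta=o(\ln n)$ | $\frac n{2\epsilon^2}\ln n$ |
| $m/n\to\rho\in(0,1)$ and $\ln n=o(\ln\frac1\delta)$ | $\max\{\rho,\,1-\frac57\rho\}\,\frac n{2\epsilon^2}\ln\frac1\delta$ |

In the last regime the complexity is neither monotone in $m$ nor symmetric about $n/2$. The easiest fraction of the arms to select is $7/12$.

The first round of Halving alone takes at least $\frac{32n}{\epsilon^2}\ln\frac{6m}\delta$ pulls, which is at least 64 times $\Psi/(2\epsilon^2)$. The Direct algorithm of Kalyanakrishnan & Stone (2010) takes at least $\frac{2n}{\epsilon^2}\ln\frac n\delta$ pulls. This exceeds the optimal leading term by a factor of at least 4, and by an unbounded factor when $L=o(\ln n)$.

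## 6. Related Work and Discussion

The closest earlier result on constants is that of Hassidim et al. (2020). For $m=1$ and $\delta\to0$, Theorem 1 gives their constant without the condition $\delta\ge1/n$, and with a lower bound that covers all algorithms. Screen follows their plan of shrinking the candidate set to a small fraction of the arms, while treating separately the case of many nearly optimal arms.

The division into *High* and *Low* appears in Kalyanakrishnan & Stone (2010) and in LUCB (Kalyanakrishnan et al., 2012). LUCB++ (Simchowitz et al., 2017) uses different confidence levels on the two sides. What Audit adds is the rule for choosing which side to test. Under this rule, dividing the tests between the two sides is safe, because a mistake then requires deviations whose exponents add up to the required total.

Change of measure for PAC bandit lower bounds goes back to Mannor & Tsitsiklis (2004). Kalyanakrishnan et al. (2012) compare instances whose numbers of high arms differ by one. Step 1 of Theorem 6 adapts a symmetry argument of Chen et al. (2017); Simchowitz et al. (2017) prove related bounds on the pulls of individual arms. Instances with two known levels are close to noisy computation of threshold functions (Feige et al., 1994), whose leading constants are studied by Wang et al. (2024) and Gu et al. (2025). Our third term comes from alternatives with additional levels, which that model does not have.

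Garivier & Kaufmann (2016) and Degenne & Koolen (2019) obtain exact constants for the expected number of pulls on a fixed instance as $\delta\to0$. Such results do not capture the $\ln s$ terms, and they do not provide a budget that holds on every run.

Our result is asymptotic. The thresholds on $n$ and $L$ implicit in the proofs are large, and we make no claim about performance on small problems. Theorem 1 does not determine the constant when $n$ or $s/\delta$ stays bounded. For fixed $\epsilon$ our upper bound remains valid, but our Bernoulli lower bound requires $\epsilon\to0$.
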